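# Performance Bounds for Information Maximization by Conditioning on the First Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Information Maximization (InfoMax) predicts a random variable $Y$ by repeatedly carrying out the most informative available test. Chattopadhyay, Haeffele, Vidal and Geman (2024) showed that it uses at most $H(Y)/(h(\frac12+\delta)-h(\alpha))$ binary tests on average. Here each outcome is flipped independently with probability $\alpha$, and at every step some test is true with probability within $\delta$ of one-half. We give a short, self-contained proof of this theorem at full strength. Observing a test only changes the prior and removes that test from the pool, so by induction it suffices to analyze the first test. The proof covers oracle and noisy tests together, and it also applies when the noise depends on $Y$.

## 1. Introduction

A physician ordering examinations and a player of "twenty questions" both want to learn an unknown $Y$ from few tests, each chosen in light of the earlier answers. InfoMax always chooses the test that has the largest mutual information with $Y$. How many tests does it use?

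Chattopadhyay et al. (2024) answered this question for test sets that always offer a roughly balanced test. Their Theorem 4.1 treats noiseless tests, and their Theorem 5.3 extends it to a binary symmetric channel (BSC). For the latter, they determine which test InfoMax selects, continue the run beyond its stopping time, and estimate the joint entropy of all the outcomes.

This paper shows that one can look at the first test alone. The contributions are as follows.

- We prove both theorems, with the same hypotheses and constants, by one induction on the number of available tests (§5.1). The only information-theoretic identity used is the symmetry of the mutual information of two random variables.
- The proof never determines which test is selected. As a result, it also covers flip probabilities that vary with the test and with $Y$, where a step of the original proof fails (§5.2).

## 2. Related Work

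The principle that a steady gain of information limits the length of a search is classical. What we offer is a short route to this particular theorem.

**Oracle tests.** Garey & Graham (1974) and Loveland (1985) analyzed greedy testing under a balance assumption. Nievergelt & Wong (1973) bounded the path length of a binary tree in terms of its balance, and Horibe (1977) gave an entropy bound for weight-balanced trees. Splitting a tree at its root and applying induction is a standard device in that subject, and we borrow it. The oracle bound also follows from the path length and leaf entropy lemmas for rooted trees with probabilities (Rueppel & Massey, 1994; Böcherer, 2013). Chattopadhyay et al. (2024) credit an anonymous reviewer with the final form of their oracle bound.

**Noisy tests.** Goodman & Smyth (1988) derived bounds relating the parameters of decision trees grown by mutual information. Writing a test's information as its output entropy minus its noise entropy is standard, and Jedynak et al. (2012) use it for twenty questions. Controlling a stopping time by the drift of the posterior entropy goes back at least to Burnashev (1976). Ma et al. (2017, §4.3) use this drift to bound the length of a greedy search, and Martín-Urcelay et al. (2026, Theorem III.5) do so through optional stopping. These drift arguments concern other models, but they are the closest relatives of our proof.

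## 3. Problem Setting and Preliminaries

Let $Y$ be a discrete random variable. We assume $H(Y)<\infty$, since otherwise the bounds are trivial. Let $\mathcal T$ be a finite set of *tests*, which are binary random variables on the same probability space. The binary entropy function $h$ is symmetric about $\frac12$ and decreasing on $[\frac12,1]$. For any test $T$,

$$I(T;Y)=H(Y)-H(Y\mid T)=H(T)-H(T\mid Y).\tag{1}$$

We condition only on events of positive probability. A bound with denominator zero is read as $+\infty$.

**Information maximization.** Fix a confidence level $\gamma$. Given the history of outcomes so far, InfoMax stops if $\max_y\mathbb P(Y=y\mid\text{history})\ge\gamma$ or if every test has been used. Otherwise it carries out an unused test that maximizes $I(T;Y\mid\text{history})$, with ties broken by any rule. We write $\tau$ for the number of tests carried out.

**Unpredictable set of tests.** The following hypothesis is that of Chattopadhyay et al. (2024). Appendix A matches our wording with theirs.

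**Definition 3.1.** The set $\mathcal T$ is *$(\delta,\gamma)$-unpredictable* if, at every history that InfoMax reaches and at which it does not stop, some unused test $U$ satisfies

$$\left|\mathbb P(U=1\mid\text{history})-\tfrac12\right|\le\delta .$$

When $\gamma=1$, the set is called *$\delta$-unpredictable*.

## 4. Performance Bounds for Oracle Tests

An *oracle test* is a function of $Y$.

**Theorem 4.1** (Chattopadhyay et al., 2024, Theorem 4.1). *Let $\delta\in[0,\frac12]$, and let $\mathcal T$ be a $\delta$-unpredictable set of oracle tests that together determine $Y$. Then InfoMax identifies $Y$, and*

$$\mathbb E[\tau]\le\frac{H(Y)}{h(\frac12+\delta)}.$$

*Proof.* When InfoMax stops, either the posterior is a point mass or all tests have been observed. In both cases $Y$ is identified. The bound is the case $\alpha=0$, $\gamma=1$ of Theorem 5.1, which is proved from scratch below. □

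The constant cannot be improved for any $\delta<\frac12$. If $Y$ is Bernoulli$(\frac12+\delta)$ and the only test is $Y$ itself, both sides equal $1$.

## 5. Performance Bounds for Noisy Tests

**The BSC noise model.** Each test has the form $T=D_T(Y)\oplus N_T$, where $D_T$ is a binary function. The variables $N_T$ are i.i.d. Bernoulli$(\alpha)$, and the family of them is independent of $Y$. Equivalently, given $Y=y$, the tests are independent and each $T$ differs from $D_T(y)$ with probability $\alpha$. In particular, $H(T\mid Y)=h(\alpha)$ for every prior on $Y$.

### 5.1. A short proof of the bound

**Theorem 5.1** (Chattopadhyay et al., 2024, Theorem 5.3). *Let $\alpha\in[0,\frac12]$ and $\delta\in[0,\frac12-\alpha]$. If $\mathcal T$ follows the BSC model and is $(\delta,\gamma)$-unpredictable, then*

$$\mathbb E[\tau]\le\frac{H(Y)}{h(\frac12+\delta)-h(\alpha)}.$$

*Proof.* Let $c=h(\frac12+\delta)-h(\alpha)\ge0$. We prove $c\,\mathbb E[\tau]\le H(Y)$, for all priors and tie-breaking rules, by induction on $|\mathcal T|$.

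If InfoMax stops at once, as it does when $\mathcal T$ is empty, then $\tau=0$ and the claim holds. Otherwise, let $T$ be its first test, and let $U$ be a test with $|\mathbb P(U=1)-\frac12|\le\delta$. By (1) and the greedy choice of $T$,

$$H(Y)-H(Y\mid T)\;\ge\;I(U;Y)\;=\;H(U)-H(U\mid Y)\;\ge\;c.\tag{2}$$

The tests are independent given $Y$, so conditioning on $T=t$ changes the prior but not the law of the other tests given $Y$. The remaining $\tau-1$ steps are therefore a run of InfoMax on $\mathcal T\setminus\{T\}$ under the BSC model. This run satisfies Definition 3.1 because it is a continuation of the original run. By induction, $c\,\mathbb E[\tau-1\mid T=t]\le H(Y\mid T=t)$. Averaging over $t$ and applying (2) gives

$$c\,\mathbb E[\tau]\;\le\;c+H(Y\mid T)\;\le\;H(Y).\qquad\square$$

### 5.2. Comparison with previous proofs

**The original proof.** The only earlier proof of Theorem 5.1 that we know of is that of Chattopadhyay et al. (2024, Appendix A.4). In their numbering, it has five steps.

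1. Show that InfoMax selects the test whose noiseless outcome is most balanced (Lemma 5.1).
2. Relate the balance of the noiseless and observed outcomes, and deduce that the selected test has entropy at least $h(\frac12+\delta)$ (equations 29 and 31).
3. Continue testing after the stopping time, and show that each extra test has entropy at least $h(\alpha)$ (equation 32).
4. Sum over both phases, using the chain rule and the tail-sum formula for $\mathbb E[\tau]$ (equations 33–35).
5. Bound the entropy of the full, adaptively ordered sequence by $H(Y)+|\mathcal T|h(\alpha)$, and cancel $|\mathcal T|h(\alpha)$ (equation 35).

Our inequality (2) replaces steps 1 and 2 by evaluating the information of the balanced test $U$ rather than that of the selected test $T$. Steps 3 and 5 disappear, because we track the entropy of $Y$, which contains no noise term to cancel. Step 4 becomes an average over the two outcomes of one test.

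**General methods.** The methods of §2 can also be adapted to Theorem 5.1. Each would first need (2) at every history, and hence the same observation about conditioning that we make. Each then needs a device to sum the gains.

- The drift method forms the process "posterior entropy plus $ck$ at time $k$" and stops it at $\tau$. It then uses optional stopping, or telescoping and the tail-sum formula.
- The tree method expresses both the mean depth and the total information as weighted sums over internal nodes, and compares the two sums.

In our proof, the observation about conditioning already produces a smaller instance of the theorem. No auxiliary process or summation identity is needed.

**Noise that depends on $Y$.** The shorter proof also uses fewer properties of the model.

**Corollary 5.2.** *Theorem 5.1 remains true if, given $Y=y$, the tests are independent and each $T$ differs from $D_T(y)$ with some probability $\alpha_{T,y}\le\alpha$.*

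*Proof.* This model is also preserved by conditioning on a test, and it gives $H(U\mid Y)\le h(\alpha)$ for every prior. The proof of Theorem 5.1 uses nothing else about the noise. □

The conclusion of step 2 above is false in this generality. Let $Y$ be uniform on $\{1,2,3,4\}$, and take $\alpha=\frac14$ and $\gamma=0.3$. Let $\mathcal T$ consist of the noiseless test $T=\mathbb 1(Y=1)$ and the test $U$ obtained by flipping $\mathbb 1(Y\le2)$ with probability $\frac14$. Then

$$I(T;Y)=h(\tfrac14)>1-h(\tfrac14)=I(U;Y).$$

InfoMax therefore selects $T$ and stops, since the posterior mode then has mass $1$ or $\frac13$. The test $U$ shows that $\mathcal T$ is $(0,\gamma)$-unpredictable. Yet the selected test has entropy $h(\frac14)<h(\frac12)$.

## Limitations

- Theorems 4.1 and 5.1 are due to Chattopadhyay et al. (2024), and the ingredients of our proof are classical. Unrolling the induction recovers the tree sum, so the saving over a well-adapted drift or tree argument is smaller than the saving over the original proof. We cannot exclude that a similar induction appears in the older decision-tree literature.
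- As in the original result, a noisy run may use all its tests without reaching confidence $\gamma$. The theorem bounds the number of tests used until the algorithm stops.
- The induction requires the tests to be independent given $Y$.

## A. Appendix: Agreement of conventions

Chattopadhyay et al. (2024) let both the greedy choice and the balanced test range over all of $\mathcal T$, including used tests. This makes no difference when the bound is finite, that is, when $c>0$. In that case $\delta<\frac12$. A used test is constant given the history, so it cannot be the balanced test. It also carries zero information, while the balanced test carries at least $c$ by (2), so it is never selected.

They also require $\mathcal T$ to be non-empty, whereas we allow the empty set as the base case. Our stopping threshold "$\ge\gamma$" is the one in their Definition 3.1 and in their proof.
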